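# On the optimal length of confidence intervals in nonparametric functional regression when the curves are held fixed

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $Y=r(\mathcal X)+\varepsilon$, with a scalar response and a covariate in a Hilbert space, residual bootstrap methods hold the observed curves fixed and use no model for their law. We ask how short a confidence interval for $r(\chi)$ can be if its coverage must hold given the curves, uniformly over a Hölder ball of order $\beta$.

For Gaussian curves with covariance eigenvalues of order $j^{-2a-1}$, we find the exact order at almost every $\chi$, for every $\beta>0$. When $\beta>1$ it is $(\log n)^{-a(2a\beta+1)/(2a+1)}$. With a known law and unconditional coverage, the order is the smaller $(\log n)^{-a\beta}$. The slower rate also applies to unconditional coverage once the Gaussian law may be contaminated by an arbitrarily small fixed fraction, the errors being restricted only by moment conditions.

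The optimal length is attained by a bias-aware wild bootstrap based on signed nearest neighbour weights. It uses the order and radius of the Hölder ball, but no information on the law of the curves. For $1<\beta\le 2$ and at a newly drawn curve, it achieves the same length, up to a factor $(\log\log n)^{1/2}$, under every law whose eigenvalues decay at least as fast.

**Key words:** Conditional inference, confidence intervals, functional data, minimax rate, Remez inequality, small ball probability, wild bootstrap.

## 1 Introduction

Nonparametric regression on curves is a standard tool of functional data analysis (Ferraty and Vieu, 2006). One observes i.i.d. copies $(\mathcal X_i,Y_i)$, $i=1,\dots,n$, of a pair satisfying

$$Y=r(\mathcal X)+\varepsilon,\qquad E(\varepsilon|\mathcal X)=0,\tag{1.1}$$

and wants a confidence interval for $r(\chi)$ at a given curve $\chi$.

Ferraty, Van Keilegom and Vieu (2010) obtained such intervals by bootstrapping the residuals of a kernel estimator. Their approach was extended to functional responses (Ferraty *et al.*, 2012) and to dependent data (Raña *et al.*, 2016). It keeps the curves fixed, and its rates involve their law through the small ball probability $F_\chi(t)=\mathbb P(\|\mathcal X-\chi\|\le t)$. These results concern one operator $r$ at a time. They do not say what precision can be guaranteed by inference of this kind.

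In $\mathbb R^d$, with a regular design, the optimal order under smoothness $\beta$ is $n^{-\beta/(2\beta+d)}$ (Stone, 1980). This holds whether the design is fixed or random, and whether or not its law is known. For curves with covariance eigenvalues of order $j^{-2a-1}$, the same balance of bias and variance suggests $h_n^\beta$, where $h_n=(\log n)^{-a}$.

Mas (2012) gave lower bounds in terms of small ball probabilities, and Meister (2016) found matching bounds for $\beta\le1$. Chowdhury and Chaudhuri (2020) optimized over kernel estimators. For $\beta>1$ there are upper bounds for local linear estimators (Berlinet *et al.*, 2011, Ferraty and Nagy, 2022) and for local polynomial estimators (Jirak *et al.*, 2025). Recent sharp results such as Liu (2026) concern Lipschitz maps and integrated loss. To our knowledge, the optimal pointwise order for $\beta>1$, given the curves or with an unknown design law, has not been determined.

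We show that the suggested rate is wrong. For Brownian curves, almost every $\chi$ and every $\beta>1$, the optimal length given the curves is

$$(\log n)^{-(\beta+1)/4}\qquad\text{instead of}\qquad(\log n)^{-\beta/2}.$$

The second order is attainable if the Brownian law is known and coverage is averaged over the curves. Knowing $F_\chi$ up to a fixed factor, however close to one, does not suffice. So small ball probabilities do not by themselves govern inference when $\beta>1$, and conditioning on the curves costs a power of the rate.

Rough designs are known to affect the estimation of variances and other nonlinear functionals (Robins *et al.*, 2008, Aronow and Lopatto, 2026). Here the effect appears for the value of the regression itself.

Section 2 describes the bootstrap procedure. Section 3 gives its validity, its length and the matching lower bounds. Section 4 works out the Brownian case, and Section 5 lists what remains open. All theorems are proved in the Appendix, where the main step is a Remez-type inequality (Lemma A.2).

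## 2 A bootstrap with signed nearest neighbour weights

Let $\mathcal E$ be a real, separable, infinite-dimensional Hilbert space. Fix $\beta>0$, $L>0$ and $0<\alpha<1/2$, and let $\ell$ be the largest integer below $\beta$, so that $\ell<\beta\le\ell+1$. Multilinear forms are measured in operator norm.

The *Hölder ball* $\mathcal H(\beta,L)$ consists of the $\ell$ times Fréchet differentiable $r:\mathcal E\to\mathbb R$ such that, for all $x,x'$,

$$\|D^pr(x)\|\le L\quad(0\le p\le\ell),\qquad\|D^\ell r(x)-D^\ell r(x')\|\le L\|x-x'\|^{\beta-\ell}.$$

Let $\mathcal P$ be the set of polynomials $P(z)=\sum_{p=1}^\ell T_p(z,\dots,z)$, where $T_p$ is a symmetric $p$-linear form with $\|T_p\|\le1$. If $\ell=0$, then $\mathcal P=\{0\}$. The *Taylor class* $\mathcal T_\chi(\beta,L)$ consists of the measurable $r$ for which some $P\in\mathcal P$ satisfies

$$|r(\chi+z)-r(\chi)-LP(z)|\le L\|z\|^\beta\qquad(\|z\|\le1).$$

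By Taylor's formula, it contains $\mathcal H(\beta,L)$.

Put $Z_i=\mathcal X_i-\chi$ and $k=\lceil n^{2/3}\rceil$, and let $b=b_n\le1$ be a bandwidth. Define

$$\mathcal W=\Big\{w\in\mathbb R^n:\ \sum_iw_i=1,\ \ \max_i|w_i|\le1/k,\ \ w_i=0\text{ if }\|Z_i\|>b\Big\},$$

$$B(w)=\sup_{P\in\mathcal P}\sum_iw_iP(Z_i)+\sum_i|w_i|\,\|Z_i\|^\beta .$$

For $w\in\mathcal W$, the conditional bias of $\sum_iw_iY_i$ is at most $LB(w)$ in absolute value over the Taylor class. If $\mathcal W$ is empty, set $\hat B=\infty$ and $I_n=\mathbb R$. Otherwise proceed as follows.

- Step 1: Let $\hat w$ be the minimizer of $B$ on $\mathcal W$ with the least Euclidean norm. Put $\hat B=B(\hat w)$ and $\hat r(\chi)=\sum_i\hat w_iY_i$.
- Step 2: Let $\hat\varepsilon_i=Y_i-\bar Y_b$, where $\bar Y_b$ is the average of the $Y_i$ with $\|Z_i\|\le b$.
- Step 3: Let $T^{boot}=\sum_i\hat w_i\hat\varepsilon_iV_i$. The $V_i$ are i.i.d. and independent of the sample, with mean zero, variance one and a finite third absolute moment.
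- Step 4: Let $t^*$ be the $(1-\alpha)$-quantile of $|L\hat B+T^{boot}|$ given the sample. Set $I_n=[\hat r(\chi)-t^*,\hat r(\chi)+t^*]$.

Step 1 is a convex problem and needs no basis or truncation level. For $\beta\le1$ it gives the $k$ nearest neighbour estimator, ties apart. For $1<\beta\le2$, the supremum in $B(w)$ is simply $\|\sum_iw_iZ_i\|$.

Choosing weights by their worst-case bias goes back to Sacks and Ylvisaker (1978). Building that bias into the critical value follows Donoho (1994) and Armstrong and Kolesár (2018). The new question is the size of $\hat B$ in infinite dimension.

## 3 Asymptotic validity and optimal length

Write $\mu$ for the law of $\mathcal X$, $\mathbb P^{\mathcal X}$ for probability given the curves, $\mathbb B(x,t)$ for a closed ball and $|I|$ for the length of an interval. Given an orthonormal basis $(e_j)$, let $x_j=\langle x,e_j\rangle$. Let $\Pi_M$ be the projection on the first $M$ basis vectors, and $Q_M=\mathrm{Id}-\Pi_M$.

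### 3.1 Assumptions

*Conditions on the errors and the bandwidth:*

**(C1)** $E(\varepsilon^2|\mathcal X)\ge c_\varepsilon>0$ and $E(\varepsilon^4|\mathcal X)\le C_\varepsilon<\infty$.

**(C2)** $b\to0$, and $b(\log n)^s\to\infty$ for all $s>0$. An example is $b=1/\log\log n$.

*Conditions on the design:*

**(C3)** The reference law $\gamma$ is that of $\sum_j\sigma_j\xi_je_j$, where the $\xi_j$ are independent standard normal variables and $\sigma_j\asymp j^{-a-1/2}$ for some $a>0$.

**(C4)** For some $c_0>0$ and $\kappa\ge1$, $\mu(A)\ge c_0\gamma(A)^\kappa$ for all Borel sets $A$.

Condition (C4) takes the place of a lower bound on the design density. It holds for any mixture having $\gamma$ as a component. By the Cauchy–Schwarz inequality, it also holds when $d\gamma/d\mu\in L^2(\mu)$. By Girsanov's theorem, this includes Brownian motion with a bounded drift, $\gamma$ being Wiener measure. The procedure does not use $\gamma$, $a$ or $(e_j)$.

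*Conditions on the fixed curve.* Put $q^*=2a(2a+1)/(4a+1)$, so that $a<q^*<a+1/2$.

**(C5)** $\|Q_M\chi\|=O(M^{-q})$ for some $q\ge a$.

**(C6)** Either $q\ge q^*$, or $\|Q_M\chi\|\asymp M^{-q}$.

By the strong law of large numbers applied to dyadic blocks, $\gamma$-almost every $\chi$ satisfies (C5) and (C6) with $q=a$.

### 3.2 Main results

Validity requires no condition on the design.

**Theorem 3.1** *Assume (C1) and (C2). Uniformly over all $\chi,\mathcal X_1,\dots,\mathcal X_n$ for which $\mathcal W\neq\emptyset$,*

$$\inf_{r\in\mathcal T_\chi(\beta,L)}\mathbb P^{\mathcal X}\big(r(\chi)\in I_n\big)\longrightarrow1-\alpha .$$

*Moreover, $|I_n|\le2L\hat B+O_P(n^{-1/6})$, uniformly over these configurations and over $r\in\mathcal T_\chi(\beta,L)$.*

The next two theorems form the main result. Recall that $h_n=(\log n)^{-a}$, and define

$$\rho_n=(\log n)^{-\zeta},\qquad\zeta=\min\Big\{a\beta,\ \frac{q(2a\beta+1)}{2a+1},\ \frac{2a(2a\beta+1)}{4a+1}\Big\}.\tag{3.1}$$

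**Theorem 3.2** *Assume (C1)–(C5). There is a constant $C$ such that, almost surely, $\hat B\le C\rho_n$ for all large $n$, and*

$$\sup_{r\in\mathcal T_\chi(\beta,L)}\mathbb P\big(|I_n|>C\rho_n\big)\longrightarrow0 .$$

*The last convergence is uniform over all laws satisfying (C1) and (C4) with given constants.*

Let $\mathbb P_0$ denote the model with $\mu=\gamma$, $r=0$ and independent standard normal errors. For $0<\eta<1$, let $\mathcal M_\eta$ be the set of laws of $(\mathcal X,Y)$ such that $r\in\mathcal H(\beta,L)$, (C1) holds with $c_\varepsilon=1/2$ and $C_\varepsilon=4$, $\mu\ge(1-\eta)\gamma$, and

$$1-\eta\le\frac{F_\chi(t)}{\gamma(\mathbb B(\chi,t))}\le1+\eta\qquad\text{for all }t>0 .$$

**Theorem 3.3** *Assume (C3), (C5) and (C6). Let $J_n$ be any intervals computed from the sample, possibly using $\gamma$. Suppose that one of the following holds.*

1. *(Coverage given the curves.) For $\mu=\gamma$ and independent standard normal errors, $\inf_{r\in\mathcal H(\beta,L)}\mathbb P^{\mathcal X}(r(\chi)\in J_n)\ge1-\alpha-o_P(1)$.*
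2. *(Unknown design law.) For some fixed $\eta$, $\inf_{\mathcal M_\eta}\mathbb P(r(\chi)\in J_n)\ge1-\alpha-o(1)$.*
3. *(Smoothness at $\chi$ only.) For $\mu=\gamma$ and independent standard normal errors, $\inf_{r\in\mathcal T_\chi(\beta,L)}\mathbb P(r(\chi)\in J_n)\ge1-\alpha-o(1)$.*

*Then, for a constant $c>0$ that does not depend on the intervals,*

$$\liminf_{n\to\infty}\ \mathbb P_0\big(|J_n|\ge c\rho_n\big)\ge1-2\alpha .$$

The interval $I_n$ meets all three requirements by Theorem 3.1. Hence $\rho_n$ is the exact optimal order in each of the three problems. It is also the minimax rate in probability for estimating $r(\chi)$ in these problems, since a faster estimator would give a shorter interval.

The rate changes if none of the three requirements is imposed.

**Theorem 3.4** *Assume (C1), (C3) and (C5), and let $\mu=\gamma$ be known. There are intervals of length $Ch_n^\beta$ whose unconditional coverage tends to one uniformly over $\mathcal H(\beta,L)$. With independent standard normal errors, this order cannot be improved by any intervals with uniform asymptotic coverage at least $1-\alpha$.*

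The ratio $\rho_n/h_n^\beta$ is a positive power of $\log n$ when $q=a$ and $\beta>1$. The same holds for every $q$ when $\beta>2$.

### 3.3 Confidence intervals at a new curve

In applications, $\chi$ is usually a further draw from $\mu$. For $1<\beta\le2$, the reference law can then be dropped, and no small ball condition is needed.

**Theorem 3.5** *Let $1<\beta\le2$ and assume (C1) and (C2). Suppose that $E\|\mathcal X\|^2<\infty$ and that the covariance eigenvalues $\sigma_j^2$ of $\mathcal X$ satisfy $\sum_{j>M}\sigma_j^2=O(M^{-2a})$ for some $a>0$. Let $\chi$ be drawn from $\mu$ independently of the sample. Then, uniformly over $r\in\mathcal H(\beta,L)$,*

$$|I_n|=O_P\Big((\log n)^{-a(2a\beta+1)/(2a+1)}\sqrt{\log\log n}\Big).$$

Coverage is again given by Theorem 3.1. In view of Theorem 3.3, Gaussian laws are least favourable in this class, up to the factor $\sqrt{\log\log n}$.

## 4 The rates in action: Brownian curves

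Take $\mathcal E=L^2[0,1]$ and let $\gamma$ be Wiener measure, so that $a=1/2$. A curve with $\chi(0)=0$ and $\chi'\in L^2$ satisfies (C5) with $q=1>q^*=2/3$. The optimal length is of order $(\log n)^{-s}$, with $s$ as follows.

| Setting | $\chi$ a Brownian path | $\chi(0)=0$, $\chi'\in L^2$ |
|---|---|---|
| Any requirement of Theorem 3.3 | $\min\{\beta/2,(\beta+1)/4\}$ | $\min\{\beta/2,(\beta+1)/3\}$ |
| Theorem 3.4 | $\beta/2$ | $\beta/2$ |

For $\beta=2$, the best conditional error that can be guaranteed at a Brownian path has order $h_n^{3/2}$. No local linear method can guarantee $h_n^2$.

**Where the loss comes from.** Let $\chi$ be a Brownian path and $v=Q_M\chi/\|Q_M\chi\|$. Then $\langle v,\chi\rangle\asymp M^{-1/2}$, whereas $\max_i|\langle v,\mathcal X_i\rangle|\le CM^{-1}\sqrt{\log n}$ with probability tending to one. Once $M$ is a large multiple of $\log n$, the whole sample lies on one side of $\chi$ in the direction $v$.

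Informally, reaching $\chi$ then requires extrapolation with $\sum_i|w_i|$ of order $\sqrt{M/\log n}$. This factor multiplies the Taylor remainder $h_n^\beta$. Balancing the product against $M^{-1/2}$ gives the exponent $(\beta+1)/4$.

**About kernel weights.** Take $M=\lceil A\log n\rceil$ with $A$ large, and let $r$ be a small multiple of $\sin\langle v,\cdot\rangle$. By the bounds above, with probability tending to one, every average with nonnegative weights has conditional bias at least $ch_n$ in absolute value. So for $\beta>1$, the worst-case bias of the kernel estimator exceeds $|I_n|$ by a power of $\log n$, whatever its bandwidth.

## 5 Conclusions/Perspectives

For Gaussian curves with polynomially decaying eigenvalues, inference given the curves has its own rate (3.1). A wild bootstrap attains it without knowing the design law. The results concern orders of magnitude, and we have not studied finite-sample performance. The bias allowance, which uses $\beta$ and $L$, determines the order of the length, while the bootstrap calibrates the worst-case coverage.

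Several questions remain. We do not know whether the iterated logarithm in Theorem 3.5 is needed, or what replaces that theorem for $\beta>2$. For $\beta>3$, Step 1 involves tensor norms, and an efficient relaxation with the same rate would be useful.

## Appendix

The constants $c,C$ may change from line to line. They never depend on $n$, $m$, $r$ or $P$.

**Proof of Theorem 3.1.** We argue given the curves, and all bounds are uniform in the stated sense. Put $T=\sum_i\hat w_i\varepsilon_i$ and let $s^2$ be its variance. By (C1), $s\asymp\|\hat w\|_2$. Since $\sum_i\hat w_i=1$ and $|\hat w_i|\le 1/k$,

$$n^{-1/2}\le\|\hat w\|_2\le n^{-1/6},\qquad\max_i|\hat w_i|/\|\hat w\|_2\le n^{-1/6}.$$

By the Berry–Esseen inequality, $T/s$ is within $o(1)$ of $N(0,1)$ in Kolmogorov distance.

At least $k$ curves lie in $\mathbb B(\chi,b)$. Over these curves,

$$\max_i|\hat\varepsilon_i-\varepsilon_i|\le Cb^{\min(\beta,1)}+O_P(k^{-1/2})=o_P(1).$$

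Chebyshev's inequality gives $\sum_i\hat w_i^2\varepsilon_i^2/s^2\to1$ in probability. Hence $\hat s^2=\sum_i\hat w_i^2\hat\varepsilon_i^2$ satisfies $\hat s/s\to1$ in probability. Also $\sum_i|\hat w_i\hat\varepsilon_i|^3/s^3=O_P(n^{-1/6})$. So the bootstrap law of $T^{boot}/s$ is within $o_P(1)$ of $N(0,1)$.

Let $H_x$ be the distribution function of $|x+s\xi|$, with $\xi$ standard normal. We obtain $H_{L\hat B}(t^*)\to1-\alpha$ in probability. Fix a small $\delta>0$. With probability tending to one, $t^*$ lies between the quantiles $t_-$ and $t_+$ of $H_{L\hat B}$ of orders $1-\alpha-\delta$ and $1-\alpha+\delta$.

Now $\hat r(\chi)-r(\chi)=x_r+T$ with $|x_r|\le L\hat B$. The coverage therefore lies between $H_{x_r}(t_-)-o(1)$ and $H_{x_r}(t_+)+o(1)$. Since $H_x(t)$ decreases in $|x|$, it is at least $1-\alpha-\delta-o(1)$.

The value $x_r=L\hat B$ is attained in the Taylor class. Indeed, let $P$ attain the supremum in $B(\hat w)$. Take $r(\chi+z)=LP(z)$, and add $L\,\mathrm{sign}(\hat w_i)\|Z_i\|^\beta$ at $z=Z_i$. This is well defined, because the least norm minimizer gives equal weights to equal curves. Letting $\delta\to0$ proves the first claim.

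Finally, Chebyshev's inequality gives $t^*\le L\hat B+\hat s/\sqrt\alpha$, which proves the second claim. $\square$

**Proof of Theorem 3.2.** Take $u$, $R$, $N$ and the sets $A_P$ from Lemma A.2 below, with $m=\lfloor\log n/(4\kappa C_3)\rfloor$. Then $R\asymp\rho_n$. By (C4), $\mu(A_P)\ge c_0n^{-1/4}$ for all $P\in\mathcal P$.

Each $A_P$ is the intersection of one fixed set with the set where a polynomial of degree at most $2\ell$ in $N$ variables is nonnegative. So this class has VC dimension at most $D=(N+1)^{2\ell}$, which is bounded by a power of $\log n$. By the Vapnik–Chervonenkis inequality (Devroye *et al.*, 1996, Chapters 12 and 13), all its empirical frequencies are within $t$ of their means, except with probability $8(n+1)^De^{-nt^2/32}$.

For $t=c_0n^{-1/4}/2$ this bound is summable in $n$. Outside the exceptional event, and for large $n$, each $A_P$ contains at least $c_0n^{3/4}/2\ge kR/u$ sample curves.

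Apply Lemma A.1 with $z_i=\Pi_NZ_i$ and

$$I_0=\{i:\|Z_i\|\le C_1m^{-a},\ \|Q_NZ_i\|\le u\}.$$

This is allowed because $C_1m^{-a}\le b$ for large $n$. Every $P\in\mathcal P$ is $\ell^2$-Lipschitz on the unit ball. Hence, for $i\in I_0$, we have $|P(Z_i)-P(z_i)|\le\ell^2u$ and $\|Z_i\|^\beta\le Cu$. The resulting weights satisfy

$$B(w)\le\sup_{P\in\mathcal P}\sum_iw_iP(z_i)+Cu\sum_i|w_i|\le CR .$$

The Borel–Cantelli lemma and Theorem 3.1 complete the proof. $\square$

The first lemma is a duality argument of the kind used in optimal recovery (Donoho, 1994).

**Lemma A.1** *Let $R,u>0$, let $I_0\subset\{i:\|Z_i\|\le b\}$, and let $z_i\in\mathcal E$ for $i\in I_0$. Suppose that, for every $P\in\mathcal P$, at least $kR/u$ indices $i\in I_0$ satisfy $|R-P(z_i)|\ge2u$. Then some $w\in\mathcal W$ supported on $I_0$ satisfies*

$$\sup_{P\in\mathcal P}\sum_iw_iP(z_i)+u\sum_i|w_i|\le R .$$

**Proof.** On the cube $[-1/k,1/k]^{I_0}$, put

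$$\Phi(w,P)=\sum_{i\in I_0}\big\{w_i(R-P(z_i))-u|w_i|\big\}.$$

This function is concave in $w$ and affine in the vector $(P(z_i))_i$. That vector ranges over a compact convex set, since $P$ may be restricted to the span of the $z_i$. For each $P$,

$$\max_w\Phi(w,P)=k^{-1}\sum_{i\in I_0}\big(|R-P(z_i)|-u\big)_+\ge R .$$

By the minimax theorem, a single $w$ satisfies $\Phi(w,P)\ge R$ for all $P$. Equivalently,

$$\sup_{P\in\mathcal P}\sum_iw_iP(z_i)+u\sum_i|w_i|\le R\Big(\sum_iw_i-1\Big).$$

The left side is nonnegative, so $\sum_iw_i\ge1$. Dividing $w$ by this sum gives the result. $\square$

The second lemma says that a polynomial with bounded coefficients which is large at $\chi$ cannot be too small on nearly all the curves close to $\chi$.

**Lemma A.2** *Assume (C3) and (C5). There are constants $C_1,C_2,C_3$ and an integer $N_0$ with the following property. For a large integer $m$, put $u=m^{-a\beta}$, $R=C_2m^{-\zeta}$ and $N=m^{N_0}$. Then, for every $P\in\mathcal P$, the set*

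$$A_P=\big\{\chi+z:\ \|z\|\le C_1m^{-a},\ \|Q_Nz\|\le u,\ |R-P(\Pi_Nz)|\ge2u\big\}$$

*satisfies $\gamma(A_P)\ge e^{-C_3m}$.*

**Proof.** Replacing $q$ by $\min(q,q^*)$ leaves $\zeta$ unchanged, so assume $a\le q\le q^*$. Put

$$\theta=\frac{a+1/2-q}{q}\ge\frac1{4a},\qquad\tau=\frac u{\sqrt m},\qquad M_0=\lceil m^{1/(2a+1-2q)}\rceil\ge m .$$

Then $m^{-\zeta}=\max(u,\tau^{1/(1+\theta)})$. Choose $N_0>\max\{\beta,1/(2a+1-2q)\}$. Summing (C5) over dyadic blocks gives

$$\sum_{j\le M}\chi_j^2/\sigma_j^2\le CM^{2a+1-2q}.\tag{A.1}$$

We perturb means and variances block by block, and then extrapolate to zero. Extrapolation in a single variance parameter is familiar from Cook and Stefanski (1994).

*Step 1: a family of Gaussian laws.* Let $\sigma_*=\min_{j\le m}\sigma_j$ and $U_0=\sigma_*\sum_{j\le m}\xi_je_j$. For $i\ge1$ put

$$U_i=\sum_{2^{i-1}m<j\le2^im,\ j\le N}\sigma_j\xi_je_j,\qquad\chi^{(i)}=\sum_{2^{i-1}M_0<j\le2^iM_0,\ j\le N}\chi_je_j .$$

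Only the $O(\log m)$ nonempty blocks are kept. For $y=((v_i)_{i\ge0},(t_i)_{i\ge1})$ with $v_i\ge0$, define

$$Z(y)=\sum_{i\ge0}\sqrt{v_i}\,U_i-\sum_{i\ge1}t_i\chi^{(i)}.$$

Attach two numbers $s$ and $d$ to each coordinate of $y$:

$$v_i:\quad s=(2^im)^{-2a},\ \ d=2^{i/2};\qquad\qquad t_i:\quad s=(2^iM_0)^{-q},\ \ d=2^{i(a+1/2-q)}.$$

With the corresponding $s$, we have $E\|U_i\|^{2p}\le C_ps^p$ and $\|\chi^{(i)}\|\le Cs$. The sum of all the $s$ is bounded, and every coordinate satisfies

$$1\le d\le m^{-1/2}s^{-\theta}.\tag{A.2}$$

Call $y$ *admissible* if each coordinate lies in $[1-1/(2d),1]$ and at most $\ell$ coordinates differ from $1$. For admissible $y$, $E\|Z(y)\|^2\le Cm^{-2a}$.

*Step 2: change of measure.* Let $\Gamma_y$ be the law of $Z(y)$ for an admissible $y$. Let $\Gamma$ be the law of $\Pi_N(X-\chi)$, where $X\sim\gamma$. The variables $(z_j+\chi_j)/\sigma_j$, $j\le N$, are independent under both laws. They are standard normal under $\Gamma$. Under $\Gamma_y$ they are normal, with means $\Delta_j$ and variances $\omega_j\le1$. Direct integration gives

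$$\int\Big(\frac{d\Gamma_y}{d\Gamma}\Big)^2d\Gamma=\prod_{j\le N}\frac{\exp\{\Delta_j^2/(2-\omega_j)\}}{\sqrt{\omega_j(2-\omega_j)}}.\tag{A.3}$$

The logarithm of the $j$th factor is at most $\Delta_j^2+\log(1/\omega_j)$. If $\omega_j\ge1/2$, it is also at most $\Delta_j^2+(1-\omega_j)^2$. There are four kinds of contribution.

- For $j\le M_0$, $\Delta_j=\chi_j/\sigma_j$. By (A.1), these means contribute $O(m)$.
- In the block of $t_i$, $\Delta_j=(1-t_i)\chi_j/\sigma_j$. If $t_i\ne1$, the contribution is at most $Cd^{-2}(2^iM_0)^{2a+1-2q}=O(m)$.
- For $j\le m$, $\omega_j=v_0\sigma_*^2/\sigma_j^2$. These variances contribute at most $C\sum_{j\le m}\{1+\log(m/j)\}=O(m)$.
- In the block of $v_i$, $i\ge1$, $\omega_j=v_i$. If $v_i\ne1$, the contribution is at most $2^im/d^2=m$.

At most $\ell$ coordinates are perturbed, so (A.3) is at most $e^{Cm}$. By the Cauchy–Schwarz inequality, for all Borel sets $A$,

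$$\Gamma(A)\ge e^{-Cm}\,\Gamma_y(A)^2 .\tag{A.4}$$

*Step 3: extrapolation.* Put $G(y)=R-EP(Z(y))$. We claim that, if $C_2$ is large enough, then $|G(y)|>4u$ for some admissible $y$.

Expand $P(Z(y))$ by multilinearity. A term containing some $U_i$ an odd number of times has mean zero. So $G$ is a polynomial in $y$ of degree at most $\ell$, and $G(0)=R$.

For a multi-index $\lambda\ne0$, write $s^\lambda$ and $d^\lambda$ for the corresponding products of the numbers $s$ and $d$. By the moment bounds of Step 1, the coefficient of $y^\lambda$ in $G$ is at most $Cs^\lambda$ in absolute value. Expand $G$ around $\mathbf 1=(1,\dots,1)$ as $G(y)=\sum_\lambda g_\lambda(y-\mathbf 1)^\lambda$. Since the sum of the $s$ is bounded,

$$|g_\lambda|\le C\sum_{\lambda'\ge\lambda,\ |\lambda'|\le\ell}s^{\lambda'}\le Cs^\lambda\qquad(\lambda\ne0).\tag{A.5}$$

Suppose that $|G|\le4u$ at every admissible point. Fix $\lambda$, and set the coordinates outside its support equal to $1$. Rescale each remaining coordinate by $y\mapsto2d(1-y)$. We obtain a polynomial of degree at most $\ell$, in at most $\ell$ variables, that is bounded by $4u$ on the unit cube. Equivalence of norms on this finite-dimensional space gives

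$$|g_\lambda|\le Cud^\lambda.\tag{A.6}$$

Evaluate $G$ at $y=0$ and combine (A.2), (A.5) and (A.6):

$$R\le4u+C\sum_{1\le|\lambda|\le\ell}\min\big\{s^\lambda,\ u\,m^{-|\lambda|/2}(s^\lambda)^{-\theta}\big\}.$$

For $|\lambda|=1$ the summand is $\min(s,\tau s^{-\theta})$, where $s$ runs through two geometric sequences. Splitting at $s=\tau^{1/(1+\theta)}$ bounds this part of the sum by $C\tau^{1/(1+\theta)}$.

For $|\lambda|\ge2$ each summand is at most $(\tau/\sqrt m)^{1/(1+\theta)}$. There are $O((\log m)^\ell)$ such terms, so they contribute $o(\tau^{1/(1+\theta)})$.

Thus $R\le Cm^{-\zeta}$, with $C$ independent of $C_2$. Taking $C_2>C$ gives a contradiction and proves the claim.

*Step 4: conclusion.* Take an admissible $y$ with $|G(y)|>4u$, and put $W=R-P(Z(y))$. Then $EW^2\ge16u^2$. As $W$ is a polynomial of degree at most $\ell$ in Gaussian variables, hypercontractivity gives $EW^4\le9^\ell(EW^2)^2$ (Janson, 1997, Chapter 5). The Paley–Zygmund inequality yields $\mathbb P(|W|\ge2u)\ge9^{-\ell}/2$.

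For large $C_1$, Markov's inequality gives $\mathbb P(\|Z(y)\|>C_1m^{-a}/2)\le9^{-\ell}/4$. By (A.4),

$$\Gamma\big\{z:\|z\|\le C_1m^{-a}/2,\ |R-P(z)|\ge2u\big\}\ge ce^{-Cm}.$$

The tail $Q_N(X-\chi)$ is independent of $\Pi_N(X-\chi)$ and has mean square norm $O(N^{-2a})$. Since $N_0>\max(\beta,1)$, its norm is at most $\min(u,C_1m^{-a}/2)$ with probability at least $1/2$ for large $m$. The lemma follows. $\square$

**Proof of Theorem 3.3.** Take $\delta$ and $g$ from Lemma A.3 below. Let $\psi$ be a smooth function with $\psi(0)=1$ that vanishes on $[1/9,\infty)$.

Call a finite family $\mathbf x=(x^l)$ of curves *good* if $|g(x^l)|\le h_n^\beta$ for all $l$, and if the points $\chi,x^1,x^2,\dots$ are at mutual distances greater than $\delta$. For a good family put

$$g_{\mathbf x}(x)=\sum_lg(x^l)\,\psi\big(\|x-x^l\|^2/\delta^2\big).$$

The summands have separated supports, and $\delta\asymp h_n$. Hence $\|D^pg_{\mathbf x}\|\le C\delta^{\beta-p}$ for $p\le\ell+1$, and

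$$\|D^\ell g_{\mathbf x}(x)-D^\ell g_{\mathbf x}(x')\|\le C\delta^{\beta-\ell}\min(1,\|x-x'\|/\delta)\le C\|x-x'\|^{\beta-\ell}.$$

So $g_{\mathbf x}\in\mathcal H(\beta,C)$, whatever the size of the family. Also $g_{\mathbf x}(x^l)=g(x^l)$ and $g_{\mathbf x}(\chi)=0$.

In each of the three cases, $\mathbb P_0(0\in J_n)\ge1-\alpha-o(1)$. Since $g(\chi)\ge c\rho_n$, it suffices to show that, for a small fixed $\epsilon>0$,

$$\mathbb P_0\big(\epsilon g(\chi)\in J_n\big)\ge1-\alpha-o(1).\tag{A.7}$$

*Case 1.* By Lemma A.3, the sample curves form a good family $\mathbf x$ with probability tending to one. Then $r=\epsilon(g-g_{\mathbf x})$ lies in $\mathcal H(\beta,L)$, vanishes at every sample curve, and has $r(\chi)=\epsilon g(\chi)$. Given the curves, the responses have the same law under $r$ as under $0$. This proves (A.7).

*Case 2.* We mix over discrete contaminations and compare sampling with and without replacement, as in Barber (2020).

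Let $\gamma'$ be $\gamma$ conditioned to lie outside the ball around $\chi$ of $\gamma$-measure $n^{-2}$. Draw $\mathbf x=(x^1,\dots,x^{n^5})$ i.i.d. from $\gamma'$, and let $\gamma_{\mathbf x}$ be its empirical law. Let $\Omega$ be the event that $\mathbf x$ is good and that

$$\sup_t\big|\gamma_{\mathbf x}(\mathbb B(\chi,t))-\gamma'(\mathbb B(\chi,t))\big|\le n^{-2}.$$

Lemma A.3, the bound $\gamma'\le2\gamma$ and the Dvoretzky–Kiefer–Wolfowitz inequality give $\mathbb P(\Omega^c)=O(1/n)$.

On $\Omega$ we have $\gamma_{\mathbf x}(\mathbb B(\chi,t))\le2\gamma(\mathbb B(\chi,t))$ for all $t$. Indeed, the left side vanishes if the ball has $\gamma$-measure below $n^{-2}$. Otherwise, use the last display and $\gamma'(\mathbb B(\chi,t))\le\gamma(\mathbb B(\chi,t))$.

Let $\phi$ be the standard normal density and put

$$\phi_t(y)=\phi(y)\{1+t\sqrt{\pi/2}\,\mathrm{sign}(y)\}.$$

For small $|t|$ this is a density with mean $t$, variance at least $1/2$ and fourth central moment at most $4$. On $\Omega$, define a law of $(\mathcal X,Y)$ by

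$$\mu=(1-\eta)\gamma+\eta\gamma_{\mathbf x},\qquad r=\epsilon(g-g_{\mathbf x}/\eta),\qquad Y|\mathcal X\sim\phi_{r(\mathcal X)}.$$

For small $\epsilon$ this law belongs to $\mathcal M_\eta$, and $r(\chi)=\epsilon g(\chi)$.

Each sample curve is either a fresh draw from $\gamma$ or a uniformly chosen $x^l$. With probability $1-o(1)$, the event $\Omega$ holds, no $x^l$ is chosen twice, and no fresh draw falls within $\delta$ of any $x^l$. Hence the law of the sample, averaged over $\mathbf x$ given $\Omega$, is within $o(1)$ in total variation of that of $n$ independent draws from

$$(1-\eta)\,\gamma(dx)\,\phi_{\epsilon g(x)}(y)\,dy+\eta\,\gamma'(dx)\,\phi_{\epsilon(1-1/\eta)g(x)}(y)\,dy .$$

Replacing $\gamma'$ by $\gamma$ changes the law of these $n$ draws by at most $1/n$. Since $\phi_t$ is affine in $t$, the displayed law then becomes $\gamma(dx)\phi(y)dy$, which is $\mathbb P_0$. Averaging the coverage inequality over $\mathbf x$ proves (A.7).

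*Case 3.* Let $r=\epsilon g$ on $\mathbb B(\chi,\delta)\cup\{|g|>h_n^\beta\}$, and $r=0$ elsewhere. Then $|r(x)-\epsilon g(x)|\le C\epsilon\|x-\chi\|^\beta$, so $r\in\mathcal T_\chi(\beta,L)$ for small $\epsilon$. Since $\gamma(r\ne0)\le2n^{-11}$, the laws of the sample under $r$ and under $0$ differ by $o(1)$ in total variation. This proves (A.7). $\square$

**Lemma A.3** *Assume (C3). There are $c,C>0$ such that, for large $n$ and with $\delta=ch_n$,*

$$\sup_{x\in\mathcal E}\gamma(\mathbb B(x,\delta))\le n^{-11}.$$

*If (C5) and (C6) also hold, there is $g=g_n\in\mathcal H(\beta,C)$ with $g(\chi)\ge c\rho_n$ and $\gamma(|g|>h_n^\beta)\le n^{-11}$.*

**Proof.** Let $m=\lceil\log n\rceil$ and $\sigma_*=\min_{j\le m}\sigma_j$. The joint density of the first $m$ coordinates is at most $(2\pi\sigma_*^2)^{-m/2}$. A ball of radius $\delta$ in $\mathbb R^m$ has volume at most $(2\pi e\delta^2/m)^{m/2}$. The product is $\{e\delta^2/(m\sigma_*^2)\}^{m/2}$. Since $m\sigma_*^2\asymp h_n^2$, it is below $n^{-11}$ for small $c$.

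If $\zeta=a\beta$, take $g\equiv h_n^\beta$. From now on let $\zeta<a\beta$, and let $A$ be a large constant.

Suppose first that $q<q^*$. Put

$$M=\lceil A(\log n)^{(2a\beta+1)/(2a+1)}\rceil,\qquad v=Q_M\chi/\|Q_M\chi\|,\qquad g(x)=\sin\langle v,x\rangle .$$

By (C6), $g(\chi)\asymp M^{-q}\asymp\rho_n$. Under $\gamma$, the variable $\langle v,X\rangle$ is centred normal. Its standard deviation is at most $CM^{-a-1/2}\le CA^{-a-1/2}h_n^\beta/\sqrt{\log n}$. The tail bound follows for large $A$.

Suppose now that $q\ge q^*$. Then $\zeta<a\beta$ means that $\beta>2$. Put

$$M=\lceil A(\log n)^{(2a\beta+1)/(4a+1)}\rceil\ge\log n,\qquad g(x)=\sum_{j>M}\sigma_j^2-\psi_0(\|Q_Mx\|^2),$$

where $\psi_0$ is smooth, equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Since $q>a$, we have $g(\chi)\asymp M^{-2a}\asymp\rho_n$. By Laurent and Massart (2000, Lemma 1), with probability at least $1-2e^{-t}$,

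$$\Big|\|Q_MX\|^2-\sum_{j>M}\sigma_j^2\Big|\le2\Big(t\sum_{j>M}\sigma_j^4\Big)^{1/2}+2t\max_{j>M}\sigma_j^2 .$$

For $t=12\log n$ the right side is at most $CM^{-2a-1/2}\sqrt{\log n}$. This is below $h_n^\beta$ for large $A$.

In both cases, each derivative of $g$ is bounded uniformly in $n$, so $g\in\mathcal H(\beta,C)$. $\square$

**Proof of Theorem 3.4.** Let $m=\lfloor c\log n\rfloor$ and $N=m^{\lceil\beta\rceil+1}$. With $X=\sum_j\sigma_j\xi_je_j$, and $U_0$ as in the proof of Lemma A.2, put

$$Z=U_0+(\Pi_N-\Pi_m)(X-\chi),\qquad Z'=Q_N(X-\chi).$$

Let $\gamma_t$ be the law of $\chi+tZ+Z'$, and let $\varphi(t)=\int r\,d\gamma_t$. For $r\in\mathcal H(\beta,L)$ and $t,t'\in[0,1]$,

$$|\varphi^{(\ell)}(t)-\varphi^{(\ell)}(t')|\le LE\|Z\|^\beta\le Ch_n^\beta,\qquad|\varphi(0)-r(\chi)|\le LE\|Z'\|^{\min(\beta,1)}\le Ch_n^\beta .$$

Let $\pi$ be the polynomial of degree at most $\ell$ that interpolates $\varphi$ at $t_i=1-i/\{2(\ell+1)\sqrt N\}$, $i=0,\dots,\ell$. Then $\pi(0)=\sum_il_i\varphi(t_i)$, with Lagrange weights $|l_i|\le CN^{\ell/2}$. By Rolle's theorem, each derivative of $\varphi-\pi$ of order at most $\ell$ has a zero in $[0,1]$. The $\ell$th derivative oscillates by at most $Ch_n^\beta$. Therefore $|\pi(0)-r(\chi)|\le Ch_n^\beta$.

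The laws $\gamma_{t_i}$ and $\gamma$ differ only in the first $N$ coordinates. In formula (A.3), the coordinates $j\le m$ contribute $O(m)$ to the logarithm, as before. For $m<j\le N$ we have $\Delta_j=(1-t_i)\chi_j/\sigma_j$ and $\omega_j=t_i^2$. By (A.1) with $q=a$, these coordinates contribute $O(1)$. Hence $\int(d\gamma_{t_i}/d\gamma)^2d\gamma\le e^{Cm}$.

The estimator

$$\tilde r(\chi)=\frac1n\sum_{j=1}^nY_j\sum_{i=0}^\ell l_i\,\frac{d\gamma_{t_i}}{d\gamma}(\mathcal X_j)$$

has mean $\pi(0)$ and variance at most $CN^\ell e^{Cm}/n$. The variance is $O(n^{-1/2})$ if $c$ is small. So the intervals $\tilde r(\chi)\pm Ch_n^\beta$, with $C$ large, have the stated coverage.

For the converse, take $r(x)=\epsilon\delta^\beta\psi(\|x-\chi\|^2/\delta^2)$, which lies in $\mathcal H(\beta,L)$ for small $\epsilon$. By Lemma A.3, it vanishes at all sample curves with probability tending to one. Under $\mathbb P_0$, any uniformly valid interval thus contains both $0$ and $\epsilon\delta^\beta$ with probability at least $1-2\alpha-o(1)$. $\square$

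**Proof of Theorem 3.5.** We show that few members of any sample can fail the hypothesis of Lemma A.1, and then use exchangeability. A related approximation of convex bodies by few points appears in Barvinok (2014). We use two known results.

- (Johnson and Lindenstrauss, 1984.) Given $K\ge2$ vectors and $M\ge C\log K$, there is a linear map $S$ from their span to $\mathbb R^M$ such that $|\langle Sx,Sx'\rangle-\langle x,x'\rangle|\le C\sqrt{(\log K)/M}\,\|x\|\|x'\|$ for any two of them.
- (Alon, 2009.) Consider a real $K\times K$ matrix with unit diagonal and off-diagonal entries at most $\epsilon$ in absolute value, where $K^{-1/2}\le\epsilon\le1/4$. Its rank is at least $c\log K/\{\epsilon^2\log(1/\epsilon)\}$.

Write $\chi=\mathcal X_0$. The weights depend only on differences of curves, so we may assume $E\mathcal X=0$. Let $(e_j)$ be an eigenbasis of the covariance operator. Put

$$m=\lfloor c\log n\rfloor,\qquad u=h_n^\beta,\qquad M=\lceil(\log n)^{(2a\beta+1)/(2a+1)}\rceil .$$

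Then $M^{-a}\asymp u\sqrt{M/\log n}$, and $M/\log n\to\infty$ because $\beta>1$. Fix $A\ge1$ and put $R=A'M^{-a}\sqrt{\log\log n}$, where $A'$ is chosen below.

Let $\mathcal K$ be the set of $x$ such that

$$\sum_{j\le m}(j/m)^{2a+1}x_j^2+\|Q_mx\|^2\le A^2m^{-2a},\qquad\|Q_Mx\|\le AM^{-a}.$$

Dyadic summation and Markov's inequality give $\mu(\mathcal K^c)\le C/A^2$. The set $\Pi_m\mathcal K$ lies in an ellipsoid with semi-axes $Am^{-a}(m/j)^{a+1/2}$. By comparison of volumes, it is covered by $(3e^{a+1/2})^m$ balls of radius $Am^{-a}$. For small $c$ we can therefore partition $\mathcal K$ into at most $n^{1/10}$ Borel cells of diameter at most $4Am^{-a}$.

Call $i\in\{0,\dots,n\}$ *exposed* if $\mathcal X_i\in\mathcal K$ and there is a vector $v_i$, with $\|v_i\|\le1$, such that

$$|R-\langle v_i,\mathcal X_j-\mathcal X_i\rangle|\ge2u\tag{A.8}$$

holds for fewer than $kR/u$ indices $j\ne i$ with $\mathcal X_j$ in the cell of $\mathcal X_i$. We claim that, for suitable $A'$ and large $n$, no cell has more than $n^{4/5}$ exposed indices.

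Suppose that some cell does. Join two of its exposed indices if (A.8) holds in either direction. This graph has average degree at most $2kR/u$. By Turán's theorem it has an independent set of size at least $n^{4/5}/(2kR/u+1)$, hence one of size $K=\lceil n^{1/10}\rceil$.

Apply the Johnson–Lindenstrauss lemma to the vectors $v_i$ and $Q_M\mathcal X_j$ indexed by this set. Consider the $K\times K$ matrix with entries

$$R+\langle v_i,\mathcal X_i\rangle-\langle v_i,\Pi_M\mathcal X_j\rangle-\langle Sv_i,SQ_M\mathcal X_j\rangle .$$

Its rank is at most $2M+1$. Its entries differ from $R-\langle v_i,\mathcal X_j-\mathcal X_i\rangle$ by at most

$$CAM^{-a}\sqrt{(\log n)/M}\le CAu.$$

Since $u=o(R)$, its diagonal entries exceed $R/2$. Its other entries are at most $CAu$ in absolute value.

Divide each row by its diagonal entry, and apply Alon's bound with $\epsilon=2CAu/R$. For large $n$ this $\epsilon$ is in the required range and $\log(1/\epsilon)\le C\log\log n$. We obtain $2M+1\ge c(A'/A)^2M$. This is false when $A'/A$ is large, which proves the claim.

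Thus at most $n^{9/10}$ indices are exposed. By exchangeability, the index $0$ is exposed with probability at most $n^{-1/10}$.

If $\mathcal X_0\in\mathcal K$ and $0$ is not exposed, apply Lemma A.1 with $z_i=Z_i$ to the sample curves in the cell of $\mathcal X_0$. This is allowed because $4Am^{-a}\le b$ for large $n$. In that cell $\|Z_i\|^\beta\le CA^\beta u$, so $\hat B\le CA^\beta R$. Hence

$$\limsup_{n\to\infty}\ \mathbb P\big(\hat B>CA^\beta R\big)\le C/A^2 .$$

As $A$ is arbitrary, $\hat B=O_P(M^{-a}\sqrt{\log\log n})$. Theorem 3.1 completes the proof. $\square$
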